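# THE COST OF IRRELEVANT DATA IN LINEAR BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe and Lohse gave conditions under which a solution of a reduced bilevel problem stays locally optimal when irrelevant lower level constraints or variables are added. We show that finding a suitable reduced problem can be almost as expensive as transmitting all the data. For every $\varepsilon>0$ we construct linear bilevel problems with two upper level variables, a number of lower level variables depending only on $\varepsilon$, and at most $p$ lower level constraints. Each has a single local optimum, at which a bounded number of constraints is active. If the constraints are divided between two parties, then for large $p$ they must exchange $p^{1-\varepsilon}$ bits in the worst case to find this optimum, even with randomization. The same bound follows for the number of separation steps in row generation, and an analogous one holds for column generation. With one upper level variable, a bounded constraint polyhedron of fixed dimension and polynomially bounded integer data, polylogarithmically many separation steps suffice.

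## 1. Introduction

In a linear bilevel problem a leader selects $x\in\mathbb R^n$, and a follower answers with a point $y\in\mathbb R^m$ of the set

$$\Psi(x):=\operatorname*{Argmin}_y\{c^\top y: A_1y\le b-A_2x\}.\tag{1.1}$$

This lower level problem has $p$ constraints. Given a box $X$, the leader solves the optimistic upper level problem

$$\min_{x,y}\{x^\top d^1+y^\top d^2: x\in X,\ y\in\Psi(x)\}.\tag{1.2}$$

For the general theory we refer to [7].

If $p$ is large, one would like to work with a few constraints and generate others on demand. Macal and Hurter [14] found an obstacle: a new constraint can destroy global optimality of a solution although it is *irrelevant*, that is, strictly satisfied there. Related difficulties in presolving are studied in [13]. Dempe and Lohse [8] showed that local optimality survives if $\Psi$ is inner semicontinuous, and they obtained similar results for new variables. Their theorems give stopping rules for row and column generation. They leave open how long it takes until such a rule applies.

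For single-level linear programs of fixed dimension with polynomially bounded integer data, $(\log p)^{O(1)}$ generated constraints suffice [6, 11]. Such programs can also be solved with little communication or memory [2]. One might hope to strengthen the results of [8] by a similar guarantee, since (1.2) is solvable in polynomial time for fixed $m$ [9]. The hardness results in [16, 17] do not exclude this, because the dimension grows there.

We show that for $n=2$ there is no guarantee $O(p^{1-\varepsilon})$ with one $\varepsilon>0$ for all fixed $m$. This remains true if the lower level solution is unique, there is only one local optimum, and that optimum solves a reduced problem with at most $2m$ constraints. To cover many generation rules at once, we divide the constraints between two parties and bound their communication. Sending all the data takes $O(p\log p)$ bits.

The closest earlier bound known to us is due to Babichenko, Dobzinski and Nisan [3], who build on [10]. It concerns local search on graphs of bounded degree, and it is of the order of the square root of the number of data items. That order is optimal in their setting, because one can sample vertices and descend from the best one [1]. To get beyond the square root, we spread each step of a hidden path over several constraints, so that a sample rarely contains a whole step. We use the lifting theorem of [5] and the standard device of additive secret sharing. Hiding a path in a function of two variables goes back to [18]. A lexicographic follower who extracts the digits of the leader's decision appears in [17].

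Section 2 deals with constraints. After the constructions in Subsections 2.1 and 2.2, we prove the main result, Theorem 2.8, in Subsection 2.3. There $m$ is a large constant depending on $\varepsilon$. For deterministic protocols we obtain $\Omega(p)$ bits with an absolute constant $m$; whether this also holds for randomized protocols is left open. Subsection 2.4 shows that the second upper level variable is needed. Section 3 treats variables, for a lower level problem with the parameter in the right-hand side.

## 2. Irrelevant constraints

**Definition 2.1.** In a *split problem* (1.1), (1.2), each lower level constraint is held by one of two parties, and both know $X,c,d^1,d^2$. In a *protocol* they exchange bits and then agree on an output. Computation is free, and the *cost* is the largest number of bits exchanged. A *randomized* protocol may use common random bits, and it has to succeed with probability at least $2/3$ on every problem of the family considered.

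Fix an integer $h\ge2$, let $D$ be a sufficiently large power of two, and put $N=D^{h+1}$. The parties will build their constraints from private inputs. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $h$, but not on $D$ or on the inputs. A number is called *small* if its absolute value is at most $N^{O(1)}$.

### 2.1. Functions computed by the follower

**Definition 2.2.** A *table* is a continuous piecewise affine function $\mathbb R\to\mathbb R$ with $O(N)$ pieces whose breakpoints, slopes and intercepts are small integers. A *scheme* with argument vector $u$ consists of $O(1)$ instructions

$$v_j=\psi_j(\ell_j(u,v_1,\dots,v_{j-1})),$$

and it *computes* the function $u\mapsto\ell_0(u,v)$. The $\ell_j$ are affine, have small integer coefficients, and do not depend on the inputs. Each $\psi_j$ is a table which is assigned to one party and depends at most on the input of that party.

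Any list of $O(N)$ small integers, indexed by consecutive integers, gives a table by interpolation. The functions $u_+=\max\{u,0\}$ and $|u|$ are tables. Schemes can be composed a bounded number of times, and they can form minima, since $\min\{u,v\}=u-(u-v)_+$. A function computed by a scheme is integer valued at integer arguments and has a small Lipschitz constant.

**Lemma 2.3.** *Let $\Phi:\mathbb R^2\to\mathbb R$ be computed by a scheme. Then it is computed by a scheme with $m=O(1)$ convex, non-affine tables $f_j$ and values*

$$y_j^*(x)=f_j(\ell_j(x,y_1^*(x),\dots,y_{j-1}^*(x))).$$

*Moreover, there is a small integer vector $c$, independent of the inputs, such that for every $x$ the point $y^*(x)$ is the unique solution of*

$$\min_y\{c^\top y: y_j\ge f_j(\ell_j(x,y_1,\dots,y_{j-1})),\ j=1,\dots,m\}.\tag{2.1}$$

*Proof.* A table $\psi(u)=\alpha+\beta u+\sum_i\gamma_i(u-u_i)_+$ is the difference of the convex, non-affine tables

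$$\alpha+\beta u+u_++\sum_{\gamma_i>0}\gamma_i(u-u_i)_+\quad\text{and}\quad u_++\sum_{\gamma_i<0}|\gamma_i|(u-u_i)_+.$$

Replacing each instruction by two gives the first assertion.

Choose a small positive integer $\Lambda$ which, for all inputs, is a Lipschitz constant in $y$ of every right-hand side in (2.1), with respect to the $1$-norm. Put $c_j=(2\Lambda+1)^{m-j}$, so that $c_i-2\Lambda\sum_{j>i}c_j=1$. The point $y^*(x)$ is feasible. For any feasible $y$, the vector $\delta=y-y^*(x)$ satisfies $\delta_j\ge-\Lambda\sum_{i<j}|\delta_i|$. Hence $\delta_j\ge|\delta_j|-2\Lambda\sum_{i<j}|\delta_i|$, and summation gives $c^\top\delta\ge\sum_i|\delta_i|$. □

Let $U=D^H$ with a constant integer $H\ge1$, and put $J=\{0,\dots,U-1\}$ and $X=[0,U-1]^2$. We next turn a successor map $S$ on $J$ into a function with narrow valleys along the lines $x_1=s$ and $x_2=s$, $s\in J$. The bottom of the valley $x_1=s$ is crossed by the deeper valley $x_2=S(s)$, unless $S(s)=s$.

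**Lemma 2.4.** *Let $S,V:\mathbb R\to\mathbb R$ be computed by schemes. Then some scheme computes a function $\Phi$ with the following property. Whenever*

$$S(J)\subseteq J\quad\text{and}\quad V(S(s))>V(s)\ \text{ for all } s\in J \text{ with } S(s)\ne s,\tag{2.2}$$

*every local minimizer of $\Phi$ on $X$ has the form $(s,s)$ with $s\in J$ and $S(s)=s$.*

*Proof.* Let $\tau_i$ be a table with $O(D)$ pieces that equals $\operatorname{dist}(\cdot,2D^i\mathbb Z)$ on $[0,D^{i+1}]$. The number $\operatorname{dist}(w,2D^{i+1}\mathbb Z)$ lies in this interval and is congruent to $\pm w$ modulo $2D^i$. By induction,

$$\rho(u):=\tau_0(\tau_1(\cdots\tau_H(2u)))=2\operatorname{dist}(u,\mathbb Z)\qquad(0\le u\le U).$$

Choose a small positive integer $M\ge\operatorname{Lip}(S)+U\operatorname{Lip}(V)$, valid for all inputs, and set

$$W(u,v)=M\rho(u)+|v-S(u)|-UV(u),\qquad \Phi(u,v)=\min\{W(u,v),W(v,u)\}.$$

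Let $(u,v)$ be a local minimizer of $\Phi$ on $X$. By symmetry we may assume $\Phi(u,v)=W(u,v)$. Since $\Phi\le W$, the point is also a local minimizer of $W$. If $u\notin J$, moving $u$ towards a nearest integer decreases $W$ at rate at least $M$. Thus $u\in J$. Now $S(u)\in J$, and minimality in the second variable gives $v=S(u)$. If $v\ne u$, then $V(v)\ge V(u)+1$, so that

$$W(v,u)\le U-1-UV(v)<-UV(u)=\Phi(u,v).$$

This contradicts the definition of $\Phi$. □

### 2.2. A hidden path

Put $G=(\mathbb Z/D\mathbb Z)^h$, $T=|G|=D^h$ and $L=D^{h-1}$. Consider $h$ arrays, each with cells indexed by $G$. A *path* is a sequence $a^1,\dots,a^L\in G^h$ such that $a^1=0$ and, for each $i$, the addresses $a_i^1,\dots,a_i^L\in G$ are distinct.

An *admissible filling* of the arrays is obtained from a path as follows. Cell $a_i^t$ of array $i$ contains the *label* $t$ and a *share* $\sigma_i^t\in G^h$, where

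$$\sigma_1^t+\dots+\sigma_h^t=a^{t+1}\quad(t<L),\qquad \sigma_1^L=\dots=\sigma_h^L=0.$$

All other cells contain label $0$ and share $0$. Thus the $h$ cells with label $t$ together reveal where the cells with label $t+1$ are.

**Lemma 2.5.** *Choose the path uniformly, and then choose the shares uniformly subject to these equations. An algorithm that reads at most $L$ cells outputs $a^L$ with probability at most $4^h/D$.*

*Proof.* We may assume that the algorithm is deterministic, never reads a cell twice, and makes sure at the end that the $h$ cells named by its output have been read. It then reads at most $q=L+h\le2L$ cells.

Call a label $t\ge1$ *complete* once all its $h$ cells have been read. A *jump to $t$* occurs if $t\ge2$ becomes complete while $t-1$ is not. Since $q<hL$, some label stays incomplete. A correct output makes $L$ complete, so it implies a jump. We stop the algorithm at the first jump.

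Consider a history of reads and answers that has positive probability and contains no jump. The complete labels are $1,\dots,k$ for some $0\le k<L$, and the history determines $a^1,\dots,a^{k+1}$. Call a path compatible if it has these initial terms and agrees with all labels read. Other paths cannot produce the history. If $r_t$ cells with label $t$ have been read, then, given any compatible path, the history has probability

$$\prod_{t<L}|G^h|^{-\min\{r_t,h-1\}},$$

because any $h-1$ shares of one label are independent and uniform. The conditional distribution of the path is therefore uniform on the compatible paths.

Let $t\ge k+2$, and suppose that cell $a_i^t$ has not been read. By symmetry, it is uniformly distributed over the unread cells of array $i$ other than $a_i^{k+1}$. There are at least $T-q-1\ge T/2$ of these.

Call a read a *hit for $t$* if it finds label $t$ at a moment when $t\ge k+2$. Given the preceding history, a read is a hit for $t$ with probability at most $2/T$. If the first jump is to $t$, all $h$ reads of cells with label $t$ were hits, since $k$ never decreases. Hence a jump has probability at most

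$$L\binom qh\Big(\frac2T\Big)^h\le L\Big(\frac{4L}{T}\Big)^h=\frac{4^h}{D}.\qquad\square$$

A search problem $\mathcal R$ assigns a nonempty set of correct outputs to each $z\in\{0,1\}^\nu$. In its *lifted version* with block length $k$, one party holds $\alpha_1,\dots,\alpha_\nu\in\{0,1\}^k$ and the other holds $\beta_1,\dots,\beta_\nu\in\{0,1\}^k$. They must solve $\mathcal R$ for the string

$$z_\mu=\alpha_\mu^\top\beta_\mu \bmod 2,\qquad\mu=1,\dots,\nu.\tag{2.3}$$

The following is [5, Theorem 1.2] for the inner product, whose discrepancy is at most $2^{-k/2}$.

**Theorem 2.6** ([5])**.** *There is an absolute constant $\kappa$ such that the following holds for $k\ge\kappa\log_2\nu$. If deterministic decision trees for $\mathcal R$ need depth $q$, then deterministic protocols for the lifted version have cost $\Omega(qk)$. If randomized decision trees with error $1/3+2^{-k/16}$ need depth $q$, then randomized protocols have cost $\Omega((q-O(1))k)$.*

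We use this with $\nu=O(N)$ and $k=K\log_2D$, where $K$ is a sufficiently large constant integer. Then *a scheme computes $z_\mu$ from $\mu$*. Indeed, each block consists of $K$ digits in base $D$, and each party supplies its digits by $K$ tables with argument $\mu$. A table with $D^2$ entries gives the inner product of the binary expansions of two digits. A last table gives the parity of the sum of these $K$ products.

Now encode fillings by bit strings. A cell consists of $h+h^2$ digits in $\{0,\dots,D-1\}$. Store each digit $w$ as the $D+1$ truth values of $w\ge v$, for $v=0,\dots,D$. This gives $\nu=O(N)$ bits. Order them lexicographically, so that for a given array and digit place the position of a bit is affine in $v$ and in the digits of the address.

**Lemma 2.7.** *Let $H=h+h^2+h^3$. There are functions $S,V$ computed by schemes such that, whenever (2.3) encodes an admissible filling, (2.2) holds and $S$ has exactly one fixed point $s^*$ in $J$. The digits of $s^*$ contain $a^L$.*

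*Proof.* Read the $H$ digits of $s\in J$ as a triple $(t,a,g)$ with $0\le t<T$, $a\in G^h$ and $g=(g_1,\dots,g_h)\in(G^h)^h$. Call $s$ *valid* if $t\ge1$ and, for every $i$, cell $a_i$ of array $i$ has label $t$ and a share that is digitwise at least $g_i$. For valid $s$ let

$$V(s)=h^3Dt+(\text{sum of the digits of }g),$$

and let $V(s)=0$ otherwise. Define $S(s)$ by the first applicable rule:

1. If $s$ is not valid, go to $(1,0,0)$.
2. If some digits of $g$ are below the corresponding digits of the shares, increase each of them by one.
3. If $t<L$, go to $(t+1,g_1+\dots+g_h,0)$.
4. Stay at $s$.

For an admissible filling, a valid triple has $t\le L$ and $a=a^t$. Each of the first three rules leads to a valid triple with larger $V$. The fourth applies only to $s^*=(L,a^L,0)$.

It remains to give schemes with these values on $J$. Their values outside $J$ do not matter. On the integers $0\le u<D^{i+1}$, the function $\lfloor u/D^i\rfloor$ agrees with a table having $O(D)$ pieces of slopes $0$ and $1$. So the digits of $s$ can be extracted one after another, starting with the leading one.

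Each comparison of a digit of $s$ with a digit of a cell uses at most two bits $z_\mu$, whose positions are affine in the digits of $s$. There are $O(1)$ such comparisons. Boolean functions of $O(1)$ bits, the tests $t\ge1$ and $t<L$, and the reduction of a sum of $h$ digits modulo $D$ are tables applied to affine expressions. Finally, the cases are combined by the identity $\theta w=(w-R(1-\theta))_+$, valid for $\theta\in\{0,1\}$ and $0\le w\le R$, with a small integer $R$. □

### 2.3. Two upper level variables

**Theorem 2.8.** *For every $\varepsilon>0$ there are constants $m$ and $C$ with the following property. For all sufficiently large $p$ there is a family of split problems (1.1), (1.2) with $n=2$, with $m$ lower level variables, at most $p$ lower level constraints and integer data of absolute value at most $p^C$, such that:*

*(i) $X$ is a square, the polyhedron $P=\{(x,y):x\in X,\ A_1y\le b-A_2x\}$ is bounded, and $\Psi$ is single-valued and Lipschitz continuous on $X$.*

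*(ii) Each problem has exactly one local optimal solution. At most $2m$ lower level constraints are active there. The solution is globally optimal both for the full problem and for the reduced problem which keeps only these constraints.*

*(iii) Every randomized protocol that finds the upper level part of this solution has cost at least $p^{1-\varepsilon}$.*

*Proof.* Choose $h\ge2$ with $2/(h+1)<\varepsilon$. Take $S,V$ from Lemma 2.7, $\Phi$ from Lemma 2.4, and the lower level problem (2.1) from Lemma 2.3. Write the $j$-th constraint of (2.1) as one linear inequality for each distinct affine piece of $f_j$. These inequalities are held by the party to which $f_j$ is assigned. Give the first party also the bounds $y_j\le R$, where the small integer $R$ exceeds $y_j^*(x)$ for all $j$, all $x\in X$ and all inputs. The leader minimizes the linear part of the output function $\ell_0(x,y)$ of the scheme.

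The family consists of the problems for which (2.3) encodes an admissible filling. They have at most $C_0D^{h+1}$ constraints for a constant $C_0$. Let $D$ be the largest power of two with $C_0D^{h+1}\le p$. Then all data are bounded by $p^{O(1)}$.

For $x\in X$ we have $\Psi(x)=\{y^*(x)\}$. Boundedness of $P$ follows by induction on $j$. This proves (i).

Along the graph of the continuous function $y^*$, the leader's objective equals $\Phi$ up to a constant. Local optimal solutions therefore correspond to local minimizers of $\Phi$ on $X$. A global minimizer exists, and by Lemmas 2.4 and 2.7 the only local one is $x^*=(s^*,s^*)$. For each $j$, one or two pieces of $f_j$ are active at the solution, and the bounds $y_j\le R$ are inactive.

In the reduced problem, $f_j$ is replaced by the maximum of its active pieces. The estimate in the proof of Lemma 2.3 still applies, so the follower has a unique solution $\tilde y(x)$, given by the corresponding recursion. By induction on $j$, we have $\tilde y=y^*$ near $x^*$, and $\tilde y(x)-\tilde y(x^*)$ is positively homogeneous in $x-x^*$. Since $X$ is convex, local optimality of $x^*$ implies global optimality in the reduced problem. This proves (ii).

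Let $\mathcal R$ ask for $a^L$ if $z$ encodes an admissible filling, and let it accept every output otherwise. A bit of $z$ can be obtained by reading one cell. By Lemma 2.5, for large $D$ every randomized decision tree for $\mathcal R$ with error below $1/2$ has depth greater than $L$.

Each party can build its constraints without communication, and $x^*$ reveals $a^L$. Hence a protocol as in (iii), extended arbitrarily to the other inputs, solves the lifted version of $\mathcal R$ at the same cost. By Theorem 2.6, this cost is

$$\Omega(L)=\Omega\big(p^{1-2/(h+1)}\big),$$

which exceeds $p^{1-\varepsilon}$ for large $p$. □

By (ii), the solution arises exactly as in [8, Theorem 2.2]: it is a global optimum of a small problem with a continuous solution mapping, and all further constraints are irrelevant. The difficulty is to find that small problem.

By a *row generation method* we mean any algorithm that learns about the constraints only through *calls* of the following kind. It specifies an ordered list of conceivable inequalities, which may depend on earlier answers and on random bits. It receives the first inequality on the list that occurs in the problem, or the answer that there is none.

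One call can thus return a most violated constraint in any norm, a random violated constraint, or a sample with history-dependent weights as in [6]. Between calls the method may compute anything, for instance all local and global solutions of its reduced problems.

**Corollary 2.9.** *Take the family of Theorem 2.8 for $\varepsilon/2$, with $p$ sufficiently large. Consider algorithms that find the local optimum of each member with probability at least $2/3$.*

*(a) A row generation method makes at least $p^{1-\varepsilon}$ calls in the worst case.*

*(b) For an algorithm that reads the constraints in sequential passes, the number of passes times the number of bits of memory is at least $p^{1-\varepsilon}$ in the worst case.*

*Proof.* A call is simulated with $O(\log p)$ bits: each party announces the first of its own constraints on the list. For (b), put the constraints of the first party first. A pass is then simulated by sending the memory contents twice, and announcing $x^*$ takes $O(\log p)$ bits. Compare these costs with $p^{1-\varepsilon/2}$. □

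In the usual form of row generation, every call but the last adds a new constraint. In the worst case such a method therefore generates at least $p^{1-\varepsilon}-2m-1$ irrelevant constraints.

For deterministic protocols the loss $p^\varepsilon$ can be avoided if several local optima are allowed.

**Theorem 2.10.** *There are absolute constants $m,C$ such that, for split problems with $n=2$, $m$ lower level variables, at most $p$ constraints, integer data bounded by $p^C$ and property (i), every deterministic protocol that finds a local optimum has cost $\Omega(p)$.*

*Proof.* Take $h=2$ and $U=N$. By [15], there is an acyclic digraph with $\nu\le N$ vertices, in-degrees at most two, one sink, and pebbling number $\Omega(N/\log N)$. Consider the following problem: given a $0$-$1$ labelling $z$ of the vertices with value $0$ at the sink, find a vertex of value $0$ all of whose predecessors have value $1$. Its deterministic decision tree depth is at least the pebbling number, up to an additive constant [4].

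Number the vertices $0,\dots,\nu-1$ so that predecessors have larger numbers. The sink is then $0$. Let $z$ be given by (2.3). For a vertex $s$ of value $0$, put $V(s)=s+1$ and let $S(s)$ be its first predecessor of value $0$, or $s$ itself if there is none. For all other $s\in J$ put $V(s)=S(s)=0$.

The predecessor lists are tables, so schemes compute $S$ and $V$ as in Lemma 2.7. If the sink has value $0$, then (2.2) holds and every fixed point solves the search problem. Construct the bilevel problem as in Theorem 2.8, with $N=\Theta(p)$. Theorem 2.6 gives the cost $\Omega(kN/\log N)=\Omega(p)$. □

### 2.4. One upper level variable

The lower bounds fail for $n=1$. Sugishita and Carvalho [17] compute a local optimum in polynomial time in this case. We record the counterpart for row generation.

**Theorem 2.11.** *Fix $m$ and $C$. Let $n=1$, let the data be integers of absolute value at most $p^C$, and let $P$ be nonempty and bounded. Then a deterministic row generation method finds a local optimum with $(\log p)^{O(1)}$ calls.*

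*Proof.* Linear optimization over a rational polyhedron needs a number of separation calls that is polynomial in the dimension, the encoding length of the objective and a bound on the encoding length of each inequality [11, Theorem 6.4.9]. Hence $(\log p)^{O(1)}$ calls give the projection $I$ of $P$ onto the $x$-axis. For $x\in I$ of encoding length $O(\log p)$, two more linear programs give

$$\Phi(x)=\min\{xd^1+y^\top d^2:y\in\Psi(x)\}$$

and a minimizer $y$.

Let $\varphi_c$ be the optimal value function of (1.1). For a sufficiently small $\eta>0$, independent of $x$ (see [17, Lemma 6]), we have

$$\Phi(x)=xd^1+(\varphi_{c+\eta d^2}(x)-\varphi_c(x))/\eta.$$

The graphs of both value functions are lower boundaries of planar projections of $P$. Thus $\Phi$ is continuous and piecewise affine, with breakpoints among the $x$-coordinates of vertices of $P$. By Cramer's rule, these have denominators at most some known $Q=p^{O(1)}$.

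List in increasing order the $p^{O(1)}$ fractions $x_i\in I$ with denominator at most $Q$. Compare $\Phi(x_i)$ and $\Phi(x_{i+1})$ in the middle of the current index range. Keep the indices up to $i$ if $\Phi(x_i)\le\Phi(x_{i+1})$, and those from $i+1$ on otherwise. After $O(\log p)$ steps one point remains, and its value is at most that of its neighbours in the list. Since $\Phi$ is affine between neighbours, this point and its minimizer $y$ form a local optimum. □

The word "local" cannot be replaced by "global" here. Even deciding whether the effect found in [14] occurs takes linear communication.

**Example 2.12.** Let $X=[0,k]$ and $A,B\subseteq\{1,\dots,k\}$. Let $q$ and $\omega$ be the piecewise affine interpolants on $\{0,\dots,k\}$ of the values $q(i)=3i^2$ and

$$\omega(0)=0,\qquad\omega(i)=1\ \ (i\in A),\qquad\omega(i)=3\ \ \text{otherwise}.$$

Both $q$ and $q+\omega$ are convex. The follower minimizes $y_1+y_2$ subject to

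$$y_1\ge q(x)+\omega(x),\qquad y_2\ge q(x),\qquad y_1,y_2\le3k^2+4.$$

These $2k+2$ linear constraints are held by the first party. The leader minimizes $y_1-y_2$, and the origin is the unique global optimum. The second party adds the constraints

$$y_2\ge6ix-3i^2+2,\qquad i\in B,$$

all of which are irrelevant at the origin. The leader's value at $x$ becomes the minimum of $\omega(x)$ and the numbers

$$\omega(x)+q(x)-6ix+3i^2-2,\qquad i\in B.$$

For $i\notin A$ such a number is at least $1$, because $q(x)-6ix+3i^2\ge3|x-i|$ and $\omega(x)\ge3-3|x-i|$. For $i\in A$ it equals $-1$ at $x=i$. So the origin stays globally optimal if and only if $A\cap B=\emptyset$. Randomized protocols for this question have cost $\Omega(k)$ by [12].

## 3. Irrelevant variables

We turn to the setting of [8, Subsection 3.2]. The lower level problem is

$$\Psi_L(x):=\operatorname*{Argmin}_\lambda\{\hat c^\top\lambda:\hat A_1\lambda=\hat b-\hat A_2x,\ \lambda\ge0\},\tag{3.1}$$

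with $r$ equations and many variables, and the upper level problem is

$$\min_{x,\lambda}\{x^\top d^1+\lambda^\top\hat d^2:x\in X,\ \lambda\in\Psi_L(x)\}.\tag{3.2}$$

Now each column of $\hat A_1$, together with its entries in $\hat c$ and $\hat d^2$, is held by one of the parties. Both know the remaining data.

**Theorem 3.1.** *For every $\varepsilon>0$ there are constants $r$ and $C$ with the following property. For all sufficiently large $p$ there is a family of problems (3.1), (3.2) with $n=2$, with $r$ equations, at most $p$ lower level variables and integer data bounded by $p^C$, such that:*

*(i) $X$ is a square, and $\Psi_L$ is single-valued and continuous.*

*(ii) Each problem has exactly one local optimal solution $(x^*,\lambda^*)$, and it is global. Outside a fixed set of at most $3r/2$ indices, the components of the follower's solution vanish for all $x$ near $x^*$.*

*(iii) Every randomized protocol that finds $x^*$ has cost at least $p^{1-\varepsilon}$.*

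*Proof.* Start from the problems (2.1) used in Theorem 2.8, without the bounds $y_j\le R$. Since $f_j$ is convex and not affine, its epigraph $E_j$ is a pointed polyhedron in the plane. It has $O(N)$ vertices and two extreme rays. These are generated by $(1,\gamma_+)$ and $(-1,-\gamma_-)$, where $\gamma_-<\gamma_+$ are the outer slopes of $f_j$. All vertices and both generators have small integer coordinates.

Introduce a nonnegative variable for each vertex and each of the two generators. Let $(u_j(\lambda),y_j(\lambda))$ be the resulting linear combination. For each $j$, require that the weights of the vertices sum to one and that

$$u_j(\lambda)=\ell_j(x,y_1(\lambda),\dots,y_{j-1}(\lambda)).$$

Substitute $y(\lambda)$ for $y$ in both objective functions. This gives a problem (3.1), (3.2) with $r=2m$ equations and $O(N)$ variables. Each column and its two cost coefficients are determined by one vertex or generator of one $E_j$ and by common data. Hence the party holding $f_j$ can compute them.

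The map $\lambda\mapsto y(\lambda)$ sends the feasible set of (3.1) onto that of (2.1). So a feasible $\lambda$ is optimal exactly if $y(\lambda)=y^*(x)$. In that case each $(u_j(\lambda),y_j(\lambda))$ is a boundary point of $E_j$ that depends continuously on $x$. A boundary point has a unique representation. It uses only the two ends of an edge, or the vertex and the generator of an unbounded edge, and it varies continuously with the point. This proves (i).

The leader again minimizes $\Phi$ over $X$. For $x$ near $x^*$, each of the $m$ boundary points stays on at most two adjacent edges, which involve at most three variables. This gives (ii). Assertion (iii) follows as in Theorem 2.8, since $x^*$ reveals $a^L$. □

Define a *column generation method* like a row generation method, with columns and their two cost coefficients in place of inequalities. Its calls include pricing by the follower's reduced costs, by the leader's reduced costs, or by any combination of them, as well as random sampling.

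**Corollary 3.2.** *Take the family of Theorem 3.1 for $\varepsilon/2$, with $p$ sufficiently large. A column generation method that finds the local optimum of each member with probability at least $2/3$ makes at least $p^{1-\varepsilon}$ calls in the worst case.*

*Proof.* A column has $O(\log p)$ bits, so the simulation in Corollary 2.9 applies. □
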